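\documentclass{article}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\N}{\mathcal N}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\supp}{supp}
\renewcommand\labelitemi{\normalfont\bfseries\textendash}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}

\title{Sparsest null bases of totally unimodular and finite-field matrices of bounded treewidth in optimal arithmetic time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A null basis of a matrix is sparsest if no null basis has fewer nonzeros. Jaume, Molina, Pastine, and Safe (2017) found, in optimal time, a sparsest null basis with entries in $\{-1,0,1\}$ for the adjacency matrix of any forest. We extend this to every totally unimodular matrix whose row--column graph has bounded treewidth. Counting field operations at unit cost, our algorithm takes $O(n+N)$ time, where $n$ is the number of rows and columns and $N$ is the number of nonzeros in the output. At bounded treewidth, it finds a sparsest null basis within the same bound for integer matrices with bounded minors and for all matrices over a fixed finite field. As consequences, we obtain optimal algorithms for acyclic matrices with arbitrary diagonal and for minimum cycle bases of graphs of any fixed treewidth. We also show that the problem is NP-hard for real adjacency matrices of graphs of treewidth two and for binary adjacency matrices of planar graphs.
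\end{abstract}

\section{Introduction}

In the \textsc{Null Space Problem}, one looks for a basis of the null space of a matrix with as few nonzeros as possible. Such a basis is called \emph{sparsest}. The problem is NP-hard~\cite{CP}, as is approximating it~\cite{GN}. The adjacency matrix of a forest always has a null basis with entries in $\{-1,0,1\}$~\cite{AAGK,SS}. Jaume, Molina, Pastine, and Safe~\cite{JMPS} proved that some such basis is sparsest and can be found in $O(n+N)$ time, where $n$ is the size of the forest and $N$ is the number of nonzeros in the output. This is optimal, since the input must be read and the output written. Jaume and Pastine~\cite{JP} extended the algorithm, by diagonal scaling, to acyclic matrices with zero diagonal over any field, and proposed studying nonzero diagonals and other graphs. In all these cases, the bipartite graph that joins a row to a column whenever their entry is nonzero is a forest. We call the treewidth of this graph the \emph{treewidth} of the matrix.

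For the binary incidence matrix of a graph, the problem is that of finding a minimum cycle basis. This takes polynomial time for graphs~\cite{Horton} and for regular matroids~\cite{GH}. Doerr, Ramakrishna, and Schmidt~\cite{DRS} reached $O(n+N)$ time for graphs of treewidth two, and noted that their method does not extend to treewidth three. For larger fixed treewidth, linear-time algorithms are known for solving a linear system~\cite{FLPSW} and, over a finite field, for finding one optimal codeword~\cite{Kashyap}. We know of no earlier optimal algorithm for a whole sparsest basis.

We prove (Theorem~\ref{thm:main}) that, for every fixed treewidth, a sparsest null basis can be found in $O(n+N)$ time for
\begin{itemize}
\item totally unimodular matrices, over any field, and then the basis has entries in $\{-1,0,1\}$;
\item integer matrices with bounded minors, over $\R$;
\item all matrices over a fixed finite field.
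\end{itemize}
The columns may be weighted, the constant multiplying $N$ is absolute, and $N$ itself is found in $O(n)$ time. Field operations are counted at unit cost; Remark~\ref{rmk:bits} gives a randomized version that avoids long rational numbers. We deduce the bound $O(n+N)$ for minimum cycle bases at every fixed treewidth, and for acyclic matrices with arbitrary diagonal, hence for every eigenspace of a forest.

Section~\ref{sec:prel} collects definitions and standard facts. Section~\ref{sec:tree} gives an algorithm for a lightest basis of any set of vectors described by local rules on a tree. Section~\ref{sec:null} applies it to null spaces and proves the main result. Section~\ref{sec:hard} shows that, unless $\mathrm P=\mathrm{NP}$, we can drop neither the bound on the minors over $\R$ nor the bound on the treewidth over $\F_2$.

\section{Preliminaries}\label{sec:prel}

Let $A=(a_{ij})$ be a matrix over a field $\F$, with disjoint sets $I$ of rows and $J$ of columns. Its null space is $\N(A)$, and a \emph{null basis} is a basis of $\N(A)$. We treat vectors as functions, and $\supp z$ is the set where $z$ is nonzero. The graph $H(A)$ has vertex set $I\cup J$ and an edge $ij$ whenever $a_{ij}\neq0$. An integer matrix is \emph{totally unimodular} if all its minors lie in $\{-1,0,1\}$.

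A \emph{tree decomposition} of a graph is a tree with a set of vertices, or \emph{bag}, at each node, such that each edge lies in a bag and the bags containing any given vertex form a nonempty subtree. Its \emph{width} is the largest size of a bag minus one, and the \emph{treewidth} is the least possible width. If a graph has treewidth $k$, then its adjacency matrix has treewidth at most $2k+1$: replace each vertex in each bag by its row and its column.

\begin{thm}[\cite{Korhonen}]\label{thm:tw}
Given $k$ and a graph on $n$ vertices of treewidth at most $k$, a tree decomposition of width at most $2k+1$ can be found in $2^{O(k)}n$ time.
\end{thm}

Matrices and vectors are stored as lists of their nonzeros. Running times count word operations, arithmetic operations and zero tests in $\F$, and additions and comparisons of weights.

Each $j\in J$ has a positive weight $w(j)$. The \emph{weight} $w(z)$ of $z\in\F^J$ is the total weight of $\supp z$. A \emph{basis of} a set $X\subseteq\F^J$ is a subset of $X$ that is a basis of the span of $X$. It is \emph{lightest} if the sum of the weights of its vectors is minimum. For unit weights, lightest means sparsest. A set $X'$ \emph{dominates} $X$ if each $z\in X$ is a linear combination of vectors of $X'$ of weight at most $w(z)$. This relation is transitive. The next lemma is a form of the greedy principle used in~\cite{CP}.

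\begin{lem}\label{lem:greedy}
If $B\subseteq X$ is linearly independent and dominates $X$, then $B$ is a lightest basis of $X$. Moreover, if some vector of $X$ is nonzero at $j$, then $B$ contains a lightest such vector.
\end{lem}
\begin{proof}
For each $\lambda$, the vectors of $B$ of weight at most $\lambda$ span all vectors of $X$ of weight at most $\lambda$. Thus no basis of $X$ has more vectors of weight at most $\lambda$ than $B$ has. Hence, for each $i$, the $i$th lightest vector of $B$ is no heavier than that of any other basis. Finally, if $z\in X$ is nonzero at $j$, then so is one of the vectors of $B$ of weight at most $w(z)$.
\end{proof}

A nonzero vector of $\N(A)$ is \emph{elementary} if its support is minimal under inclusion. The following facts are standard.

\begin{lem}\label{lem:elem}
\begin{enumerate}[(i)]
\item Any set containing a nonzero multiple of each elementary vector dominates $\N(A)$.
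\item If $A$ is an integer matrix whose minors have absolute value at most $\Delta$, where $\Delta\geq1$, then each real elementary vector is a multiple of an integer vector with entries in $[-\Delta,\Delta]$.
\item If $A$ is totally unimodular, then each elementary vector of $A$ over a field $\F$ is a multiple of the image in $\F^J$ of a real elementary vector with entries in $\{-1,0,1\}$.
\end{enumerate}
\end{lem}
\begin{proof}
The support of a nonzero null vector $z$ contains that of an elementary vector. Subtracting a suitable multiple of the latter shrinks $\supp z$, and (i) follows by induction. Cramer's rule gives (ii). In (iii), a minor vanishes in $\F$ exactly when it vanishes in $\R$, so the minimal dependent sets of columns are the same over both fields. As elementary vectors with equal supports are proportional, (iii) follows from (ii).
\end{proof}

\section{Finding a lightest basis of a tree system}\label{sec:tree}

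A \emph{tree system} consists of the following data, which stay fixed in this section.
\begin{itemize}
\item $T$ is a tree of maximum degree at most $3$, with distinct nodes $t_j$ for $j\in J$. We write $t\sim u$ for adjacent nodes, and then $T_{tu}$ is the component of $T-tu$ that contains $u$.
\item Each edge $e$ has a set $S_e$ of \emph{states} and each node $t$ has a set $R_t$ of \emph{rules}. Each of these sets has at most $K$ elements, and the sets $R_t$ are pairwise disjoint.
\item Each rule $\rho\in R_t$ gives a state $\rho(e)\in S_e$ to each edge $e$ at $t$. It also has a \emph{value} $\nu(\rho)\in\F$, which is $0$ unless $t$ is one of the nodes $t_j$.
\end{itemize}
For $\rho\in R_{t_j}$, let $\bar\rho\in\F^J$ equal $\nu(\rho)$ at $j$ and $0$ elsewhere. For all other rules, let $\bar\rho=0$. A \emph{run} on a subtree of $T$ is a choice of a rule $\rho_t\in R_t$ at each of its nodes such that $\rho_t(tu)=\rho_u(tu)$ for each of its edges $tu$. The \emph{vector} of the run is $\sum_t\bar\rho_t$, and the weight of the run is the weight of its vector. The system \emph{describes} the set $X$ of vectors of runs on $T$. Tree systems are the tree realizations of coding theory~\cite{Forney,Kashyap}, with no linearity required. We assume that $X\neq\emptyset$.

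We find a lightest basis of $X$ in three steps. In Subsection~\ref{ssec:cand}, we define linearly many candidates that dominate $X$. In Subsection~\ref{ssec:select}, we make the greedy choice among them without sorting them or writing them down. In Subsection~\ref{ssec:list}, we list the chosen vectors.

\subsection{The candidates}\label{ssec:cand}

We first subdivide each edge $e$ by a \emph{new} node. Both halves get the state set $S_e$. For each $s\in S_e$, the new node has one rule, of value $0$, which gives the state $s$ to both halves. This changes neither $X$ nor $K$. From now on $T$ is the subdivided tree, and its other nodes are called \emph{old}.

For $t\sim u$ and $s\in S_{tu}$, let $\ell_{tu}(s)$ be the least weight of a run on $T_{tu}$ with $\rho_u(tu)=s$, or $\infty$ if there is none. Runs on disjoint subtrees have vectors with disjoint supports, so
\begin{equation}\label{eq:ell}
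\ell_{tu}(s)=\min_{\rho\in R_u,\ \rho(tu)=s}\Bigl(w(\bar\rho)+\sum_{v\sim u,\ v\neq t}\ell_{uv}(\rho(uv))\Bigr).
\end{equation}
Root $T$ anywhere. List the pairs $(t,u)$ with $u$ a child of $t$ in postorder of $u$, and then those with $u$ the parent of $t$ in preorder of $t$. In this \emph{two-pass order}, $(t,u)$ comes after every $(u,v)$ with $v\neq t$. Hence all the values~\eqref{eq:ell} are found in $O(K|V(T)|)$ time.

A state $s\in S_{tu}$ occurs in a run on $T$ exactly when $\ell_{tu}(s)$ and $\ell_{ut}(s)$ are finite. A rule $\rho\in R_t$ does so exactly when $\ell_{tu}(\rho(tu))$ is finite for all $u\sim t$. We delete all other states and rules. For each remaining state $s$, fix a rule $\mu_{tu}(s)$ attaining the minimum in~\eqref{eq:ell}. This rule has not been deleted, since runs on $T_{tu}$ and $T_{ut}$ that both give the state $s$ to $tu$ form a run on $T$. Define
\begin{align}
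m_{tu}(s)&=\bar\rho+\sum_{v\sim u,\ v\neq t}m_{uv}(\rho(uv)),&&\text{where }\rho=\mu_{tu}(s),\label{eq:m}\\
c_\rho&=\bar\rho+\sum_{u\sim t}m_{tu}(\rho(tu)),&&\text{for each }\rho\in R_t.\label{eq:c}
\end{align}
The vectors $c_\rho$ are the \emph{candidates}. The \emph{canonical run} of $\rho$ starts with $\rho$ and grows outwards: on crossing from a node $t$ to a node $u$ by an edge in state $s$, it chooses $\mu_{tu}(s)$ at $u$. Its vector is $c_\rho$, so $c_\rho\in X$. For $\rho\in R_t$ we have
\[
w(c_\rho)=w(\bar\rho)+\sum_{u\sim t}\ell_{tu}(\rho(tu)).
\]
Thus the canonical run of $\rho$ is a lightest run on $T$ that uses $\rho$, and its weight is available in constant time.

The candidates play the role of Horton's candidate cycles~\cite{Horton}. The identity in the next proof is a vector analogue of the max-marginal factorization on trees~\cite{WJW}.

\begin{lem}\label{lem:cand}
The candidates dominate $X$.
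\end{lem}
\begin{proof}
Let $z$ be the vector of a run $(\rho_t)$ on $T$. We claim that
\begin{equation}\label{eq:identity}
z=\sum_{t\text{ old}}c_{\rho_t}-\sum_{p\text{ new}}c_{\rho_p}.
\end{equation}
Let $p$ be the new node between old nodes $t$ and $u$, and let $s$ be the state of its two edges in the run. By~\eqref{eq:m}, $m_{tp}(s)=m_{pu}(s)$ and $m_{up}(s)=m_{pt}(s)$. Hence $c_{\rho_p}=m_{tp}(s)+m_{up}(s)$. When we expand the first sum of~\eqref{eq:identity} by~\eqref{eq:c}, the second sum therefore cancels all the terms $m$. What remains is $\sum_{t\text{ old}}\bar\rho_t=z$, as claimed. Since the given run uses $\rho_t$, we have $w(c_{\rho_t})\leq w(z)$ for every node $t$.
\end{proof}

\subsection{Choosing among the candidates}\label{ssec:select}

The following lemma concerns linear equations arranged along $T$.

\begin{lem}\label{lem:linear}
Suppose that each node $t$ has at most $r$ unknowns $\alpha_\rho$, indexed by a set $E_t$, and that each edge $e$ has a vector $f_e$ of at most $r$ unknowns. Suppose that each node has $O(r)$ homogeneous linear equations in its own unknowns and those of its edges. Let the disjoint union $E$ of the sets $E_t$ have a total order $\prec$ with constant-time comparisons. Call $\rho\in E$ \emph{redundant} if some solution has $\alpha_\rho\neq0$ and $\alpha_{\rho'}=0$ for all $\rho'\succ\rho$. Then, in $O(r^4|V(T)|)$ time, we can find all redundant elements and the projection of the solution space onto the unknowns of each node.
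\end{lem}
\begin{proof}
Let $-\infty$ precede all of $E$. For $\theta\in E\cup\{-\infty\}$ and $t\sim u$, consider the solutions of the equations of the nodes of $T_{tu}$ in which $\alpha_\rho=0$ for all $\rho\succ\theta$. Let $W_{tu}(\theta)$ be the space of values that $f_{tu}$ takes in them. These spaces increase with $\theta$ and have dimension at most $r$. So $W_{tu}$ has at most $r$ \emph{jumps}, that is, elements where its value differs from the preceding value. We store $W_{tu}$ as the sorted list consisting of $-\infty$ and the jumps, with a basis of the space at each.

The subtrees $T_{uv}$, for $v\sim u$, share no unknowns. Hence $W_{tu}(\theta)$ is the projection onto $f_{tu}$ of the space defined by
\begin{enumerate}[(a)]
\item the equations of $u$;
\item $\alpha_\rho=0$ for each $\rho\in E_u$ with $\rho\succ\theta$;
\item $f_{uv}\in W_{uv}(\theta)$ for each $v\sim u$ with $v\neq t$.
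\end{enumerate}
As $\theta$ increases, these conditions change only at elements of $E_u$ and at jumps of the functions in (c). There are at most $3r$ such elements. We sort them, carry out a Gaussian elimination in $O(r)$ unknowns at each of them and at $-\infty$, and keep those where the dimension increases. This gives $W_{tu}$ in $O(r^4)$ time. We treat all pairs $(t,u)$ in two-pass order.

Now impose (a) and (b), and impose (c) for all $v\sim u$. The resulting space $L_u(\theta)$ consists of the restrictions, to $u$ and its edges, of the solutions of the whole system with $\alpha_\rho=0$ for all $\rho\succ\theta$. Thus $\rho\in E_u$ is redundant exactly when $\alpha_\rho$ does not vanish identically on $L_u(\rho)$. The required projection is read from $L_u(\theta)$ for the largest $\theta$. This takes $O(r^4)$ further time at each node.
\end{proof}

Order the rules by $w(c_\rho)$, breaking ties by a fixed numbering.

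\begin{lem}\label{lem:select}
The rules $\rho$ such that $c_\rho$ is not in the span of $\{c_{\rho'}\colon\rho'\prec\rho\}$ can be found in $O(K^4|V(T)|)$ time.
\end{lem}
\begin{proof}
We write the condition $\sum_\rho\alpha_\rho c_\rho=0$ in the form required by Lemma~\ref{lem:linear}, with $E_t=R_t$ and $r=2K$. The edge $tu$ has unknowns $g_{tu}(s)$ and $g_{ut}(s)$ for each $s\in S_{tu}$. The node $u$ has, for each $v\sim u$ and each $s\in S_{uv}$, the equation
\begin{equation}\label{eq:g}
g_{uv}(s)=\sum_{\substack{\rho\in R_u\\ \rho(uv)=s}}\alpha_\rho+\sum_{\substack{t\sim u\\ t\neq v}}\ \sum_{\substack{s'\in S_{tu}\\ \mu_{tu}(s')(uv)=s}}g_{tu}(s').
\end{equation}
It also has the equation
\begin{equation}\label{eq:zero}
\sum_{\rho\in R_u}\nu(\rho)\,\alpha_\rho+\sum_{t\sim u}\ \sum_{s\in S_{tu}}\nu(\mu_{tu}(s))\,g_{tu}(s)=0.
\end{equation}
Fix $\alpha$. By induction on the size of $T_{vu}$, the equations~\eqref{eq:g} have exactly one solution $g$. In it, $g_{uv}(s)$ is the sum of $\alpha_\rho$ over the rules $\rho$ at nodes of $T_{vu}$ whose canonical run gives the state $s$ to $uv$.

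The canonical run of a rule $\rho\notin R_u$ enters $u$ from a unique neighbor $t$, in some state $s$, and then uses $\mu_{tu}(s)$ at $u$. So, if $u=t_j$, the left side of~\eqref{eq:zero} equals $\sum_\rho\alpha_\rho c_\rho(j)$. At all other nodes it is identically zero. Therefore $\alpha$ extends to a solution of~\eqref{eq:g} and~\eqref{eq:zero} if and only if $\sum_\rho\alpha_\rho c_\rho=0$. The rules we seek are those that are not redundant.
\end{proof}

\subsection{Listing the basis}\label{ssec:list}

\begin{thm}\label{thm:tree}
Given a tree system describing $X$, a linearly independent set $B\subseteq X$ that dominates $X$ can be found in $O(K^4|V(T)|+N)$ time, where $N$ is the number of nonzeros of $B$. The numbers $|B|$ and $N$ and the total weight of $B$ can be found in $O(K^4|V(T)|)$ time.
\end{thm}
\begin{proof}
Let $B$ consist of the candidates chosen in Lemma~\ref{lem:select}. It is linearly independent and dominates the candidates, so it dominates $X$ by Lemma~\ref{lem:cand}. The summands in~\eqref{eq:m}, and those in~\eqref{eq:c}, have disjoint supports. Hence these recursions give the number of nonzeros of every $m_{tu}(s)$ and every $c_\rho$ in $O(K|V(T)|)$ time. This proves the second assertion.

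To list the vectors, we shortcut the recursions, as is usual in enumeration algorithms (see, e.g.,~\cite{ABJM}). Make a record for each $m_{tu}(s)$ and each $c_\rho$. It holds the term $\bar\rho$ of~\eqref{eq:m} or~\eqref{eq:c}, and pointers to the records of those other summands that are nonzero. Go through the records of the vectors $m_{tu}(s)$ in two-pass order, and then through those of the candidates. Whenever a pointer leads to a record with a zero term and exactly one pointer, replace it by that pointer. This takes constant time per record and preserves the vectors represented.

Now follow all pointers recursively from the record of some $c_\rho\in B$. In the resulting recursion tree, each record below the root has a nonzero term or at least two children. Distinct nonzero terms are distinct nonzeros of $c_\rho$. The recursion tree therefore has $O(|\supp c_\rho|)$ records, and $B$ is listed in $O(N)$ time.
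\end{proof}

\section{Finding a sparsest null basis}\label{sec:null}

The following notation is used in this section.
\begin{itemize}
\item $A$ is a matrix of treewidth at most $k$, where $k\geq1$. We put $n=|I|+|J|$ and $b=2k+2$.
\item $T$ is a rooted tree decomposition of $H(A)$ with $O(n)$ nodes, each having at most two children. Its bags $Y_t$ have size at most $b$. The columns $j$ have distinct nodes $t_j$ with $j\in Y_{t_j}$.
\item $Z_t$ is the intersection of $Y_t$ with the bag of the parent of $t$. It is empty if $t$ is the root.
\item Each edge of $H(A)$ is \emph{assigned} to one node whose bag contains it.
\item For a vector $z$ and a row $i\in Y_t$, the \emph{partial sum} $\sigma_t(z,i)$ is the sum of $a_{ij}z(j)$ over the edges $ij$ assigned to $t$ or to its descendants.
\end{itemize}
Such a decomposition is obtained in $2^{O(k)}n$ time from Theorem~\ref{thm:tw}, by contracting edges between nested bags and then duplicating bags.

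Subsection~\ref{ssec:describe} builds a tree system for the null vectors whose entries and partial sums lie in given finite sets. Subsection~\ref{ssec:bound} bounds the partial sums of elementary vectors. Subsection~\ref{ssec:main} contains the main result and its consequences.

\subsection{Describing null vectors by a tree system}\label{ssec:describe}

For finite sets $D\subseteq P\subseteq\F$ with $|P|\geq2$, let $X(D,P)$ be the set of vectors $z\in\N(A)\cap D^J$ such that $\sigma_t(z,i)\in P$ for every node $t$ and every row $i\in Z_t$.

\begin{lem}\label{lem:system}
A tree system on $T$ that describes $X(D,P)$ and has $K\leq|P|^{4b}$ can be built in $|P|^{O(k)}n$ time.
\end{lem}
\begin{proof}
A state of the edge between $t$ and its parent is a function $s_t\colon Z_t\to P$. A rule at $t$ consists of a function $x_t\colon J\cap Y_t\to D$ and a state for each edge at $t$. We require that each of these states agree with $x_t$ on the columns in its domain, and that, for each row $i\in Y_t$,
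\begin{equation}\label{eq:row}
\sum_{ij\text{ assigned to }t}a_{ij}x_t(j)+\sum_{\substack{u\text{ child of }t\\ i\in Z_u}}s_u(i)=
\begin{cases}s_t(i)&\text{if }i\in Z_t,\\0&\text{otherwise.}\end{cases}
\end{equation}
The value of a rule at $t_j$ is $x_{t_j}(j)$. The rules at $t$ are found by trying at most $|P|^{4b}$ possibilities.

The bags containing a column form a subtree. So, in a run, the functions $x_t$ are the restrictions of one vector $z\in D^J$, which is the vector of the run. By induction from the leaves, the left side of~\eqref{eq:row} is $\sigma_t(z,i)$. Each row $i$ lies in $Y_t-Z_t$ for exactly one $t$, the highest node whose bag contains $i$, and there $\sigma_t(z,i)=(Az)(i)$. Hence $z\in X(D,P)$. Conversely, the entries and partial sums of any $z\in X(D,P)$ define a run with vector $z$.
\end{proof}

\begin{rmk}\label{rmk:proj}
The conditions defining the rules are homogeneous linear equations. If we let the entries of $x_t$ and $s_t$ range over all of $\F$, we get a system as in Lemma~\ref{lem:linear}, with $r=b$, whose solutions correspond bijectively to the vectors of $\N(A)$. Order its node unknowns arbitrarily. The number of redundant elements is then $\dim\N(A)$, because the dimension of a space of vectors is the number of positions that occur as the last nonzero position of one of them. Thus $\dim\N(A)$, and the projection of $\N(A)$ onto each set $J\cap Y_t$, can be found from $T$ in $O(b^4n)$ time over any field.
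\end{rmk}

\subsection{Bounding the partial sums}\label{ssec:bound}

A row may have arbitrarily many nonzeros, so a null vector with small entries may have large partial sums. When the minors are bounded, this cannot happen for an elementary vector.

\begin{lem}\label{lem:partial}
Let $A$ be an integer matrix whose minors have absolute value at most $\Delta$, where $\Delta\geq1$. If $z$ is a real elementary vector with entries in $[-\Delta,\Delta]$, then $|\sigma_t(z,i)|\leq2b\Delta^2$ for every node $t$ and every row $i\in Z_t$.
\end{lem}
\begin{proof}
Let $I'$ and $J'$ be the sets of rows and columns outside $Z_t$ that lie in the bag of $t$ or of a descendant of $t$. Every edge of $H(A)$ that meets $I'\cup J'$ is assigned to $t$ or to a descendant, and has both ends in $I'\cup J'\cup Z_t$. Put
\[
L=J'\cap\supp z,\qquad C=L\cup(J\cap Z_t),
\]
and let $a$ and $y$ be the restrictions to $C$ of row $i$ and of $z$. Then $\sigma_t(z,i)$ differs from $a\cdot y$ by at most $b$ terms $a_{ij}z(j)$ with $j\in Z_t$. Each has absolute value at most $\Delta^2$, so it suffices to prove that $|a\cdot y|\leq b\Delta^2$.

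If $L=\supp z$, then $a\cdot y=(Az)(i)=0$. Otherwise the columns in $L$ are linearly independent, since $z$ is elementary. Let $W$ be the null space of the submatrix $A[I',C]$, and note that $y\in W$. Suppose a vector of $W$ vanishes on $J\cap Z_t$ and is annihilated by the rows in $I\cap Z_t$. Extended by zeros, it is a null vector of $A$ supported in $L$, so it is zero. Hence $\dim W\leq|Z_t|\leq b$.

Let $A[I_0,J_0]$ be a largest nonsingular submatrix of $A[I',C]$; if it is empty, its determinant is $1$. Then $|C-J_0|=\dim W$. For each $j\in C-J_0$, let $y_j$ be the vector of $W$ that equals $1$ at $j$ and vanishes outside $J_0\cup\{j\}$. We have $y=\sum_{j\in C-J_0}z(j)y_j$. As $i\notin I_0$, the Schur complement formula gives
\[
a\cdot y_j=a_{ij}-A[i,J_0]\,A[I_0,J_0]^{-1}A[I_0,j]
=\pm\frac{\det A[I_0\cup\{i\},J_0\cup\{j\}]}{\det A[I_0,J_0]}.
\]
The denominator is a nonzero integer, so $|a\cdot y_j|\leq\Delta$. Therefore $|a\cdot y|\leq b\Delta^2$.
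\end{proof}

\subsection{Main result}\label{ssec:main}

\begin{thm}\label{thm:main}
Let $A$ be a matrix of treewidth at most $k$, with $n$ rows and columns in total and with positive column weights. Let $N$ denote the number of nonzeros in the output, and let $\Delta$, $d$, and $h$ be given positive integers.
\begin{enumerate}[(i)]
\item If $A$ is totally unimodular, then, over any field, a lightest null basis that has entries in $\{-1,0,1\}$ can be found in $(2k)^{O(k)}n+O(N)$ time.
\item If $A$ is an integer matrix whose minors have absolute value at most $\Delta$, then a lightest real null basis that has integer entries in $[-\Delta,\Delta]$ can be found in $(2k\Delta)^{O(k)}n+O(N)$ time.
\item If $A$ is any matrix over $\F_q$, then a lightest null basis can be found in $q^{O(k)}n+O(N)$ time.
\item If $A$ is an integer matrix with $\sum_j|a_{ij}|\leq d$ for each row $i$, then in $(2dh)^{O(k)}n+O(N)$ time we can decide whether some real null basis has integer entries in $[-h,h]$ and, if so, find a lightest one among such bases.
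\end{enumerate}
In (i)--(iii), the output is lightest among \emph{all} null bases and, whenever some null vector is nonzero at a column $j$, it contains a lightest such vector. In every case, $N$ and the total weight of the output can be found within the stated bound without the term $O(N)$.
\end{thm}
\begin{proof}
In each case we build the tree system of Lemma~\ref{lem:system} and take the set $B$ given by Theorem~\ref{thm:tree}. This takes $|P|^{O(k)}n+O(N)$ time, and the term $O(N)$ is spent only on listing $B$.

For (iii), let $D=P=\F_q$. Then $X(D,P)=\N(A)$.

For (ii), let $D$ and $P$ be the sets of integers of absolute value at most $\Delta$ and $2b\Delta^2$, respectively. By Lemmas~\ref{lem:elem}(ii) and~\ref{lem:partial}, $X(D,P)$ contains a nonzero multiple of each elementary vector. So it dominates $\N(A)$, by Lemma~\ref{lem:elem}(i).

For (i), build the system used for (ii) with $\Delta=1$. Before applying Theorem~\ref{thm:tree}, replace the value of each rule by its image in the given field $\F$. The system now describes a set of $\{-1,0,1\}$-vectors in the null space over $\F$. This set dominates that null space, by Lemma~\ref{lem:elem}(i),~(iii) and Lemma~\ref{lem:partial}.

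In these three cases, $B$ is a linearly independent subset of $\N(A)$ and, by transitivity, it dominates $\N(A)$. Lemma~\ref{lem:greedy} gives both optimality assertions.

For (iv), let $D$ and $P$ be the sets of integers of absolute value at most $h$ and $dh$, respectively. Then $X(D,P)=\N(A)\cap D^J$, and $B$ is a lightest basis of this set. The required null basis exists if and only if $|B|=\dim\N(A)$. We test this before listing $B$, using Remark~\ref{rmk:proj}.
\end{proof}

\begin{rmk}\label{rmk:bits}
Fix $k$, $\Delta$, $d$, and $h$, and take unit weights. In characteristic zero, long numbers can arise only in Lemma~\ref{lem:select}. Each space stored there is a projection of the solution space of an integer system of polynomial size. Keeping reduced echelon bases therefore gives polynomial bit complexity.

We do not claim a deterministic linear bound with words of $O(\log n)$ bits in characteristic zero, but a randomized one holds. Keep the same candidates and order, and solve~\eqref{eq:g} and~\eqref{eq:zero} modulo a random prime $p\leq n^3$, cross-multiplying instead of dividing. Let $\delta$ be a nonzero maximal minor of the matrix formed by the basis $B$ chosen over $\mathbb Q$. Since $|\delta|\leq n^{O(n)}$, it has $O(n\log n)$ prime factors, so $p$ divides $\delta$ with probability $O(1/n)$. If $p\nmid\delta$, then $B$ stays independent modulo $p$. As reduction cannot increase rank, each initial segment of the candidates keeps its rank, and the same set $B$ is chosen.
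\end{rmk}

\begin{cor}\label{cor:graph}
Fix $k$, $c$, and $d$, and let $G$ be a graph on $n$ vertices with real adjacency matrix $A$. Each of the following takes $O(n+N)$ time:
\begin{enumerate}[(i)]
\item finding a sparsest null basis with entries in $\{-1,0,1\}$, if $G$ has treewidth at most $k$ and $A$ is totally unimodular;
\item finding a sparsest null basis, if $G$ becomes a forest after deleting at most $c$ edges;
\item finding a sparsest one among the $\{-1,0,1\}$-null bases, or reporting that there is none, if $G$ has treewidth at most $k$ and maximum degree at most $d$.
\end{enumerate}
\end{cor}
\begin{proof}
Parts (i) and (iii) follow from Theorem~\ref{thm:main}(i) and~(iv). In (ii), $H(A)$ becomes a forest after deleting at most $2c$ edges, so its treewidth is at most $2c+1$. A forest has at most one perfect matching, so each subgraph of $H(A)$ has at most $4^c$. Hence the minors of $A$ have absolute value at most $4^c$, and Theorem~\ref{thm:main}(ii) applies.
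\end{proof}

For $c=0$ this argument gives $\Delta=1$, which is the case of forests treated in~\cite{JMPS}.

\begin{rmk}
Each vector of the basis in~\cite{JMPS} has a coordinate where all the other vectors vanish. This property cannot be kept in Theorem~\ref{thm:main}(i). Take a triangle and add, for each of its edges, a vertex adjacent to both ends. The incidence matrix of any orientation is totally unimodular and has treewidth two. Every sparsest null basis is supported on the four triangles, and the three outer triangles cover the inner one.
\end{rmk}

The next result was proved for $k=2$ in~\cite{DRS}.

\begin{cor}\label{cor:mcb}
Given a graph on $n$ vertices of treewidth at most $k$ with nonnegative edge weights, a minimum cycle basis can be found deterministically in $2^{O(k)}n+O(N)$ time, where $N$ is the total number of edges of the cycles listed. Its weight can be found in $2^{O(k)}n$ time.
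\end{cor}
\begin{proof}
The cycle space is the null space of the incidence matrix $A$ over $\F_2$. The graph $H(A)$ is a subdivision of the input graph. It has at most $(k+1)n$ vertices and treewidth at most $\max\{k,2\}$. Our arguments only add and compare weights, so we may make the weights positive by replacing $w(e)$ with the pair $(w(e),1)$, ordered lexicographically. Now apply Theorem~\ref{thm:main}(iii). Each output vector is a cycle. Otherwise it would be a sum of strictly lighter cycles, one of which could replace it in the basis.
\end{proof}

A square matrix $A$ is \emph{acyclic} if there is a forest $F$ on its indices such that, for $u\neq v$, we have $a_{uv}\neq0$ exactly when $uv\in E(F)$. We now remove the hypothesis of zero diagonal from the algorithm of~\cite{JP}. The reduction rests on the known structure of eigenvectors of trees~\cite{Fiedler,SS2}, and we derive the part that we need.

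\begin{cor}\label{cor:acyclic}
A sparsest null basis of an acyclic matrix of order $n$, over any field and with any diagonal, can be found in $O(n+N)$ time. In particular, this holds for the eigenspace of any given eigenvalue of the adjacency or Laplacian matrix of a forest.
\end{cor}
\begin{proof}
By scaling the rows along a traversal of $F$, we may assume that $A$ is symmetric. For $x,y\in\N(A)$, put $\varphi(u,v)=a_{uv}(x(u)y(v)-x(v)y(u))$. Then $\varphi(u,u)=0$, $\varphi(u,v)=-\varphi(v,u)$, and
\[
\sum_v\varphi(u,v)=x(u)(Ay)(u)-y(u)(Ax)(u)=0.
\]
Summing over the vertices $u$ on one side of an edge of $F$ shows that $\varphi$ vanishes on that edge. So the projection of $\N(A)$ onto the two ends of any edge has dimension at most one.

Let $S$ be the set of vertices where some null vector is nonzero. It follows that, for each component $C$ of the subgraph induced by $S$, the restrictions of the null vectors to $C$ are the multiples of one nowhere zero vector $p_C$. Take a tree decomposition of $F$ of width at most one, and replace each vertex by its row and its column. Applied to this decomposition, Remark~\ref{rmk:proj} gives the projections of $\N(A)$ onto all vertices and edges. Thus $S$ and all the vectors $p_C$ are found in $O(n)$ time.

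Let $Q$ be the matrix whose columns are the vectors $p_C$, extended by zeros. The map $y\mapsto Qy$ is an isomorphism from $\N(AQ)$ to $\N(A)$. If column $C$ has weight $|C|$, then $Qy$ has exactly $w(y)$ nonzeros. The rows of $AQ$ indexed by $S$ vanish, because each $p_C$ is the restriction of a null vector and no edge joins two components. A row $v\notin S$ can be nonzero in column $C$ only if $v$ has a neighbor in $C$. Hence, apart from isolated rows, $H(AQ)$ is a subgraph of the forest obtained from $F$ by contracting each $C$. Scaling rows and columns along this forest turns $AQ$ into a $\{0,1\}$-matrix. That matrix is totally unimodular, since a forest has at most one perfect matching. We apply Theorem~\ref{thm:main}(i) with $k=1$, undo the column scaling, and multiply by $Q$.
\end{proof}

\section{Hardness beyond these classes}\label{sec:hard}

\begin{thm}\label{thm:hard}
Finding a sparsest null basis of the adjacency matrix of a graph is NP-hard
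\begin{enumerate}[(i)]
\item over $\R$, for bipartite graphs of treewidth at most two;
\item over $\F_2$, for planar bipartite graphs.
\end{enumerate}
\end{thm}
\begin{proof}
Consider a homogeneous system with $\{0,1\}$-matrix $M$ and an unknown $x$ that is nonzero in some solution. Let $\omega$ be the fewest nonzeros in such a solution. The adjacency matrix of $H(M)$ has null space $\N(M)\oplus\N(M^{\mathsf T})$. Expand a solution attaining $\omega$ in a sparsest basis of this space. Some basis vector with nonzero coefficient is nonzero at $x$. It can be exchanged for the solution, so it has at most $\omega$ nonzeros. Hence $\omega$ is the fewest nonzeros in a basis vector that is nonzero at $x$. It suffices to show that computing $\omega$ is NP-hard when $H(M)$ lies in the stated class.

(i) For an unknown $u$, an equation $r$, and a positive integer $a$, we define a gadget $\Gamma(a)$ that adds $au$ to the left side of $r$.
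\begin{itemize}
\item $\Gamma(1)$ has new unknowns $y,y'$ and equations $u+y=0$ and $y+y'=0$. It inserts $y'$ in $r$.
\item $\Gamma(2a)$ has a copy of $\Gamma(a)$ from $u$ to a new equation, which also contains a new unknown $y$ and thus reads $au+y=0$. It has further unknowns $y',y''$ and equations $y+y'=0$ and $y+y''=0$. It inserts $y'$ and $y''$ in $r$.
\item $\Gamma(2a+1)$ consists of $\Gamma(2a)$ and $\Gamma(1)$, both from $u$ to $r$.
\end{itemize}
The graph of $\Gamma(a)$ is series--parallel with terminals $u$ and $r$. It has $\gamma(a)=O(\log(2a))$ new unknowns, and each is forced to be a fixed nonzero multiple of $u$.

The NP-complete problem \textsc{Subset Sum}~\cite{Karp} asks, for positive integers $a_0,\dots,a_m$, whether some of $a_1,\dots,a_m$ add up to $a_0$. Take an unknown $x$, an initially empty equation $r$, and $\Gamma(a_0)$ from $x$ to $r$. For $1\leq i\leq m$, add unknowns $u_i,v_i$, the equation $x+u_i+v_i=0$, and $\Gamma(a_i)$ from $u_i$ to $r$. Add also $\gamma(a_i)$ new unknowns $y$, each with the equation $v_i+y=0$. The graph of the system is series--parallel with terminals $x$ and $r$, apart from pendant trees, so its treewidth is at most two.

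The solutions with $x=-1$ correspond to the choices of $u_i,v_i$ with $u_i+v_i=1$ and $\sum_{i=1}^m a_iu_i=a_0$. Such choices exist. The unknown $x$ accounts for $1+\gamma(a_0)$ nonzeros, and each nonzero $u_i$ or $v_i$ accounts for $1+\gamma(a_i)$. Thus $\omega\geq\sum_{i=0}^m(1+\gamma(a_i))$. Equality holds exactly when all the $u_i$ can be taken in $\{0,1\}$, that is, when the required subset exists.

(ii) Finding the fewest nonzeros in a solution of a solvable binary system $M'y=s$ is NP-hard~\cite{BMT}. This number is $\omega-1$ for $M=[M'\mid s]$, with $x$ the last unknown. Draw $H(M)$ in the plane with polynomially many crossings, each between two edges. Replace each edge by a chain of copies of its unknown, with consecutive copies $y,y'$ joined by the equation $y+y'=0$. Do this so that each crossing is between two links $y+y'=0$ and $z+z'=0$ that take part in no other crossing. Following the usual exclusive-or crossover, replace these two equations by
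\[
y+z+c=0,\qquad z+y'+c=0,\qquad y'+z'+c=0,
\]
where $c$ is a new unknown placed at the crossing. The new equations are equivalent to $y=y'$, $z=z'$, and $c=y+z$. They can be drawn without crossings, since $y,z,y',z'$ surround $c$ in this order.

Let $p$ be the number of unknowns added so far. Attach $p$ further pendant copies to each original unknown. The graph stays planar. Each original solution with $\ell$ nonzeros extends uniquely, and its extension has between $(p+1)\ell$ and $(p+1)\ell+p$ nonzeros. Every solution arises in this way. So, if $\omega'$ is the minimum for the new system, then $\omega=\lfloor\omega'/(p+1)\rfloor$.
\end{proof}

\begin{cor}
For each minor-closed class of graphs, finding a sparsest null basis of the adjacency matrix over $\F_2$ takes $O(n+N)$ time if the class has bounded treewidth, and is NP-hard otherwise.
\end{cor}
\begin{proof}
A minor-closed class of unbounded treewidth contains every planar graph~\cite{RS}. Apply Theorems~\ref{thm:main}(iii) and~\ref{thm:hard}(ii).
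\end{proof}

\end{document}
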